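\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\Pry}{\mathbb{P}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\para}{\mathcal{R}}
\newcommand{\x}{\mathcal{X}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\half}{\tfrac12}
\newcommand{\grid}{\{0,\half,1\}^N}
\newcommand{\bS}{\overline{S}}
\newcommand{\bT}{\overline{T}}
\newcommand{\Var}{\operatorname{Var}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\begin{document}
\title{On a short proof of completeness for the\\ correlated Bernoulli random graph model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fishkind, Athreya, Meng, Lyzinski and Priebe showed that the disagreement vector of two
correlated Bernoulli random graphs is a complete and sufficient statistic whenever the
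parameter space is nondegenerate. We prove this in a few lines, by using a value of the
statistic as the vector of edge probabilities. The only algebraic fact required is that a
nonzero polynomial in one variable has finitely many roots. The same proof applies when
nondegeneracy is assumed at any fixed edge correlations less than one, in place of zero.

\medskip
\noindent{\bf Keywords:} complete statistic, sufficient statistic, correlated random graphs,
disagreement vector, balancing.
\end{abstract}

\section{Overview}\label{sec:overview}

Two networks observed on the same individuals tend to share edges. The correlated Bernoulli
random graph model describes this by giving each pair of vertices its own edge probability and
its own correlation between the networks; see \cite{TotCor} for its role in graph matching.
The main theorem of Fishkind, Athreya, Meng, Lyzinski and Priebe \cite[Theorem~2]{FAMLP} concerns
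the \emph{disagreement vector} $\HH$, which records whether each possible edge lies in neither
graph, in one, or in both. It says that $\HH$ is complete and sufficient if the parameter space is
\emph{nondegenerate}, that is, if it contains an open set of edge probability vectors at zero
correlation.

Sufficiency is immediate. For completeness, the proof in \cite{FAMLP} expands expectations into
monomials in the $N$ edge probabilities, applies the identity theorem for polynomials in $N$
variables, and inverts a $3^N\times3^N$ Kronecker power. Classical theory offers shorter routes,
since at zero correlation $\HH$ amounts to $N$ independent binomial counts. One may quote the
completeness of full-rank exponential families \cite[Section~1.6]{LC}. One may also combine the
completeness of the binomial family with the product theorem of Landers and Rogge \cite{LR};
see \cite{KMM} for a generalization. Both routes place the work in a general theorem.
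The simplest self-contained route that we know from earlier work is the $N$-variable form of the
textbook binomial argument \cite[Section~6.2]{CB}. There one divides the expectation by
$\prod_i(1-p_i)^2$, changes variables to the odds $p_i/(1-p_i)$, identifies the coefficients of the
resulting polynomial, and shows by induction on $N$ that a polynomial vanishing on an open set
has zero coefficients.

{\bf The contribution of this paper is a proof that needs none of these steps.}
Write $\HH=(X+Y)/2$, where $X$ and $Y$ are the adjacency vectors of the graphs. Every value $h$ of
$\HH$ is then itself a vector of edge probabilities. Given a nonzero function $f$, take an $h$
with $f(h)\ne0$ and with as few disagreements as possible. In the model with edge probabilities
$h$, the expectation of $f(\HH)$ has exactly one nonzero term. As we need only this one
\emph{value} of the expectation, and none of its coefficients, it is enough to follow a single
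line segment from the parameter space to $h$.

The ingredients have precedents. A disagreement is already given the value $\half$ in \cite{FAMLP},
for the purpose of ordering and indexing matrix entries, and our sufficiency argument is the one
given there. The points of $\grid$ are the centers of the faces of the cube $[0,1]^N$, and
treating faces in order of dimension is a standard way to show that a finite element is
determined by its degrees of freedom; see \cite{AA} and \cite[Lemma~3.3]{CH}. A similar ordering
occurs in stepwise Bayes arguments for admissibility \cite{Brown}. We are not aware of an earlier
use of this device to prove the present theorem.

Section~\ref{sec:model} sets up the model, Section~\ref{sec:results} states the results, and
Section~\ref{sec:pf} proves them. The whole proof of the main theorem is in Section~\ref{sec:main}.

\section{Correlated Bernoulli Random Graphs}\label{sec:model}

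Number the pairs of vertices $1,\ldots,N$, and represent the two graphs by their adjacency vectors
$X,Y\in\{0,1\}^N$. Any positive integer $N$ is allowed. Put
$\x:=\{0,1\}^N\times\{0,1\}^N$ and $\para:=[0,1]^N\times[0,1]^N$.

\begin{definition}
For $\theta=(p,\varrho)\in\para$, let $\Pry_\theta$ be the distribution on $\x$ under which the
pairs $(X_i,Y_i)$ are independent, and $(X_i,Y_i)$ takes the values $(1,1)$, $(0,0)$, $(1,0)$,
$(0,1)$ with respective probabilities $q_{i,1}$, $q_{i,0}$, $q_{i,1/2}$, $q_{i,1/2}$, where
\begin{equation}\label{eqn:q}
\begin{aligned}
q_{i,1}&:=p_i^2+\varrho_i\,p_i(1-p_i),\\
q_{i,0}&:=(1-p_i)^2+\varrho_i\,p_i(1-p_i),\\
q_{i,1/2}&:=(1-\varrho_i)\,p_i(1-p_i).
\end{aligned}
\end{equation}
The \emph{correlated Bernoulli random graph model} with parameter space $\Theta\subseteq\para$ is
the family $\{\Pry_\theta:\theta\in\Theta\}$.
\end{definition}

Thus $X_i$ and $Y_i$ are Bernoulli$(p_i)$, and they are independent if $\varrho_i=0$. Note that
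$\Pry_\theta$ and its expectation $\e_\theta$ are defined for every $\theta\in\para$, whether or not
$\theta\in\Theta$.

As in \cite{FAMLP}, we call $\Theta$ \emph{nondegenerate} if there is a point $z\in(0,1)^N$ such
that $(p,0)\in\Theta$ for all $p$ sufficiently close to $z$.

\subsection{Important statistics}

\begin{definition}
The \emph{disagreement vector} is $\HH:=(X+Y)/2$, with values in $\grid$. An entry equal to $\half$
is a \emph{disagreement} (written $\star$ in \cite{FAMLP}). For $h\in\grid$, let
$\x_h:=\HH^{-1}(h)$.
\end{definition}

By independence of the pairs,
\begin{equation}\label{eqn:prob}
\Pry_\theta(x,y)=\prod_{i=1}^N q_{i,h_i}\qquad\text{for all }(x,y)\in\x_h .
\end{equation}

The statistic $\HH$ is \emph{sufficient} if the conditional distribution of $(X,Y)$ given $\HH$ can
be chosen not to depend on $\theta\in\Theta$. It is \emph{complete} if every $f:\grid\to\R$ with
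$\e_\theta f(\HH)=0$ for all $\theta\in\Theta$ satisfies $\Pry_\theta(f(\HH)=0)=1$ for all
$\theta\in\Theta$.

The \emph{balanced} version of a statistic $S:\x\to\R$ is the statistic $\bS$ whose value
throughout each $\x_h$ is the average of $S$ over $\x_h$.

\section{The Results}\label{sec:results}

We begin with the main theorem of \cite{FAMLP}.

\begin{theorem}\label{thm:main}
Let $\Theta$ be nondegenerate. Then $\HH$ is sufficient and complete. Indeed, the only
$f:\grid\to\R$ with $\e_\theta f(\HH)=0$ for all $\theta\in\Theta$ is $f\equiv0$.
\end{theorem}

Theorem~\ref{thm:main} is proved in Section~\ref{sec:main}. In Section~\ref{sec:cor} we deduce
from it the description of unbiased estimators in \cite[Theorems~3 and~4]{FAMLP}.

\begin{corollary}\label{cor:umvu}
Let $\Theta$ be nondegenerate, and let $S$ be an unbiased estimator of $g:\Theta\to\R$.
The unbiased estimators of $g$ are exactly the statistics $T$ with $\bT=\bS$. Among them, $\bS$ is
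the unique one of uniformly minimum variance.
\end{corollary}

Nondegeneracy requires the model to include independent graphs. Our proof does not depend on
this, as we check in Section~\ref{sec:ext}.

\begin{theorem}\label{thm:ext}
Suppose there are $\varrho\in[0,1)^N$ and $z\in(0,1)^N$ such that $(p,\varrho)\in\Theta$ for all
$p$ sufficiently close to $z$. Then the conclusions of Theorem~\ref{thm:main} and
Corollary~\ref{cor:umvu} hold.
\end{theorem}

\begin{example}
Correlations equal to $1$ cannot be allowed in Theorem~\ref{thm:ext}. Let $N=2$, and let $\Theta$
consist of all points with $\varrho=(1,1)$, together with the single point $p=(\half,\half)$,
$\varrho=(0,0)$. The statistic $\mathbf 1\{\HH_1=\half\}-\mathbf 1\{\HH_2=\half\}$ has mean zero
throughout $\Theta$, but at the extra point it is nonzero with probability $\half$.
\end{example}

\section{Proof of the Results in Section \ref{sec:results}}\label{sec:pf}

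\subsection{Proof of Theorem \ref{thm:main}}\label{sec:main}

By (\ref{eqn:prob}), the points of each $\x_h$ are equally likely. So, given $\HH=h$, the pair
$(X,Y)$ is uniform on $\x_h$ whatever $\theta$ is, and $\HH$ is sufficient.

Suppose that $\e_\theta f(\HH)=0$ for all $\theta\in\Theta$, but $f\not\equiv0$. Among all $h$ with
$f(h)\ne0$, choose one with the fewest disagreements, say $d$ of them, and sample the graphs with
$p=h$ and $\varrho=0$. Wherever $h_i$ is $0$ or $1$, we get $\HH_i=h_i$ with probability one.
Each of the other $d$ entries of $\HH$ is, independently, a disagreement with probability $\half$.
If they all are, then $\HH=h$. If not, then $\HH$ has fewer than $d$ disagreements, so $f(\HH)=0$.
Hence
\begin{equation}\label{eqn:key}
\e_{(h,0)}f(\HH)=2^{-d}f(h)\ne0 .
\end{equation}

Now take $z$ from the definition of nondegeneracy, and set
\[
Q(t):=\e_{((1-t)z+th,\;0)}\,f(\HH),\qquad 0\le t\le1 .
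\]
By (\ref{eqn:q}) and (\ref{eqn:prob}), $Q$ is a polynomial in $t$. For all small $t$ the parameter
lies in $\Theta$, so $Q(t)=0$. Having infinitely many roots, $Q$ is the zero polynomial. Thus
$Q(1)=0$, contradicting (\ref{eqn:key}). \qed

\subsection{Proof of Corollary \ref{cor:umvu}}\label{sec:cor}

This is the usual Rao--Blackwell and Lehmann--Scheff\'e argument \cite{LC}. Since $(X,Y)$ is
uniform on $\x_h$ given $\HH=h$, every statistic $T$ satisfies $\bT=\e_\theta(T\mid\HH)$. Therefore
\[
\e_\theta T=\e_\theta\bT
\qquad\text{and}\qquad
\Var_\theta T=\Var_\theta\bT+\e_\theta\big[(T-\bT)^2\big].
\]
By the first identity, $T$ is unbiased for $g$ if and only if $\bT-\bS$ has mean zero throughout
$\Theta$. As $\bT-\bS$ is a function of $\HH$, Theorem~\ref{thm:main} shows that this happens if and
only if $\bT=\bS$. In particular, $\bS$ is unbiased. By the second identity, every unbiased $T$ has
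$\Var_\theta T\ge\Var_\theta\bS$. At $\theta=(z,0)$ all sample points have positive probability, so
equality there forces $T=\bS$. \qed

\subsection{Proof of Theorem \ref{thm:ext}}\label{sec:ext}

Repeat Sections~\ref{sec:main} and~\ref{sec:cor} with the given $\varrho$ in place of $0$.
Under $\Pry_{(h,\varrho)}$ we still have $\HH_i=h_i$ almost surely wherever $h_i\in\{0,1\}$.
Where $h_i=\half$, a disagreement now has probability $(1-\varrho_i)/2>0$. So (\ref{eqn:key}) becomes
\[
\e_{(h,\varrho)}f(\HH)=f(h)\prod_{i:\,h_i=1/2}\frac{1-\varrho_i}{2}\ \ne\ 0 .
\]
By (\ref{eqn:q}) and (\ref{eqn:prob}), $Q$ is still a polynomial, and all sample points have
positive probability at $(z,\varrho)$. Nothing else changes. \qed

\section{Summary and future directions}

Completeness of the disagreement vector comes down to one observation: with edge probabilities
$h$, the statistic either equals $h$ or has fewer disagreements than $h$. Nondegeneracy is used only
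to carry the equation $\e_\theta f(\HH)=0$ along a segment to that parameter.

The argument uses the fact that $\half$ is the only possible value of $\HH_i$ strictly between $0$
and $1$. For the average of three or more graphs there are several such values, and a single
evaluation no longer isolates one term. The classical routes of Section~\ref{sec:overview} still
apply to independent graphs in that setting, and it would be interesting to have an equally
direct proof there.

\end{document}
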